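\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\renewcommand{\thealgorithm}{\Alph{algorithm}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Cost per Objective of Common Descent\\ in Nonsmooth Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The descent method of Sonntag, Gebken, M\"uller, Peitz and Volkwein computes an $(\eps,\delta)$-critical point that is no worse than the starting point in any of $k$ objectives. We determine, up to an absolute constant, how many evaluations per objective this task requires when $k$ is large. The objectives are $L$-Lipschitz functions on an infinite-dimensional separable Hilbert space, one of them can decrease by at most $\Delta$, and $\delta\le10^{-4}\min\{L,\Delta/\eps\}$. A query returns the value and a subderivative of one objective, and the subderivatives are assumed to satisfy the fundamental theorem of calculus on segments. We show that every randomized algorithm needs $\Omega(k\Psi)$ queries, where $\Psi=(L/\delta)\log\big(1+(\Delta/(L\eps))^{1/3}\big)$. We also give a method that uses $O(k\Psi)$ queries plus a polynomial term independent of $k$. In particular, for large $k$ a single common descent step costs $\Theta((L/\delta)^{2/3})$ queries per objective, although neither convexity nor smoothness is assumed.
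\end{abstract}

\section{Introduction}

A design that has to perform well in many scenarios gives rise to an optimization problem with many objectives $f_1,\dots,f_k$, each of which may require its own simulation. Common descent methods improve a given design without making it worse in any scenario. For nonsmooth objectives on a Hilbert space, such a method was developed in \cite{SGMPV}, building on \cite{GP}. If one objective is bounded from below, it stops at an $(\eps,\delta)$-critical point that is no worse than the starting point \cite[Theorem~4.11 and its proof]{SGMPV}. The method tests every trial direction on all $k$ objectives, although a single violated objective is enough to continue \cite[Remark~4.9]{SGMPV}. This raises the question of how often each objective really has to be evaluated.

Suppose that the objectives are $L$-Lipschitz and that one of them can decrease by at most $\Delta$. The literature offers three approaches.
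\begin{enumerate}
\item Use the method of \cite{SGMPV}. Its proofs give $O(\Delta/(\eps\delta))$ descent steps with $O(L^2/\delta^2)$ trial directions each. This amounts to $O(k\Delta L^2/(\eps\delta^3))$ evaluations, not counting the bisection and the line search.
\item Apply a randomized scalar method \cite{ZLJSJ,DDLPY,CMO} to $\max_i(f_i-f_i(0))$, where $0$ is the starting point. This again gives $O(k\Delta L^2/(\eps\delta^3))$. Randomization is necessary for a bound that does not depend on the dimension \cite{JKLSZ}.
\item Minimize the bounded objective and ignore the others. This removes the factor $k$ and yields a critical point, but the other objectives may deteriorate.
\end{enumerate}
For $k=1$, Kornowski \cite[Theorem~3.1]{K} proved that the order $\Delta L^2/(\eps\delta^3)$ is optimal among zero-respecting algorithms when $\delta$ is at most a small multiple of $\min\{L,\Delta/\eps,\eps L^2/\Delta\}$. For smooth objectives, methods that use only a few objectives per iteration are studied in \cite{OT,TV}. The work closest to ours is that of Carmon, Jambulapati, Jin and Sidford \cite{CJJS}. They minimize the maximum of $k$ \emph{convex} $1$-Lipschitz functions with a minimizer in the unit ball. For accuracy $\alpha$, they show that the coefficient of $k$ in the query complexity is $\alpha^{-2/3}$ up to logarithmic factors. Their method relies on convex acceleration, and their lower bound concerns function values rather than criticality.

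In this article we determine the coefficient of $k$ for the nonconvex problem of \cite{SGMPV}, with no logarithmic gap. Let $Q$ be the number of queries to individual objectives that the best randomized algorithm needs in the model of Definition~\ref{def:class}. This model assumes global Lipschitz continuity and a mild condition on the subderivatives. Throughout, we suppose that
\begin{align}\label{eq:range}
0<\delta\le10^{-4}\min\{L,\Delta/\eps\}
\end{align}
and write
\begin{align*}
\lambda\coloneqq\frac{\Delta}{L\eps},\qquad \Psi\coloneqq\frac L\delta\log\big(1+\lambda^{1/3}\big).
\end{align*}
Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, with an absolute constant $C$,
\begin{align}\label{eq:main}
\frac{k\Psi}{64000}\;\le\;Q\;\le\;C\Big(k\Psi+\frac{\Delta L^2}{\eps\delta^3}+\frac{L^{10}}{\delta^{10}}\Big).
\end{align}
Thus the cost per objective starts at order $(L/\delta)^{2/3}$ for a bounded number of descent steps. It grows like $\Delta^{1/3}$ until $\Delta$ reaches $L\eps$, and only logarithmically afterwards. For example, if $L=\Delta=1$ and $\eps=\delta$, it is of order $\delta^{-1}\log(1/\delta)$, whereas the first two approaches give $\delta^{-4}$. The last term in \eqref{eq:main} can be dropped if $\Psi$ is replaced by $(L/\delta)\log(\Delta/(\eps\delta))$ in the upper bound.

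Several of our tools are known. The lower bound uses a chain of hidden random directions, as in \cite{CDHS}. Its links are placed in randomly chosen objectives, as in \cite{CJJS}, and are grouped into blocks, as in \cite{K}. The new point is a chain whose premature critical points are all worse than the start in some objective. The upper bounds use subderivatives at random points of a segment \cite{ZLJSJ}, online gradient descent for the search direction \cite{CMO}, and sampling from softmax weights on a small ball \cite{CJJS,ACJJS}. They also use a moving logarithmic barrier with partial updates, in the spirit of \cite{Renegar,Karmarkar}. The main new step there is Proposition~\ref{prop:step}, which obtains the exponent $2/3$ without convexity.

Section~\ref{sec:background} fixes the query model. In Section~\ref{sec:lower} we construct the hard problems and prove the lower bound. Section~\ref{sec:upper} contains the methods that attain it. Section~\ref{sec:conclusion} summarizes the results and their limitations.

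\section{Theoretical background}\label{sec:background}

\subsection{Notations}

Let $\H$ be an infinite-dimensional separable real Hilbert space, identified with its dual. We write $\Pi$ for the projection onto its closed unit ball and $t_+=\max\{t,0\}$ for $t\in\R$. Inequalities between objective vectors are meant componentwise. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

For a Lipschitz function $h$, let $h^\circ(x;u)$ be the generalized directional derivative and $\partial h(x)$ the Clarke subdifferential \cite{Clarke}. Every $\xi\in\partial h(x)$ satisfies $\langle\xi,u\rangle\le h^\circ(x;u)$. The definition of $h^\circ$ gives
\begin{align}\label{eq:rules}
(h_1+h_2)^\circ\le h_1^\circ+h_2^\circ,\qquad
\max\{h_1,h_2\}^\circ\le\max\{h_1^\circ,h_2^\circ\},\qquad
\min\{h_1,h_2\}^\circ\le\max\{h_1^\circ,h_2^\circ\}.
\end{align}

\subsection{Critical points and the query model}

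The following notion from \cite[Definitions~3.1 and~3.2]{SGMPV} is based on the Goldstein subdifferential \cite{Goldstein}.

\begin{definition}
A point $x$ is \emph{$(\eps,\delta)$-critical} for $f=(f_1,\dots,f_k)$ if the set
\begin{align*}
F_\eps(x)\coloneqq\overline{\conv}\Big(\bigcup_{i=1}^k\ \bigcup_{\|w-x\|\le\eps}\partial f_i(w)\Big)
\end{align*}
contains an element of norm at most $\delta$.
\end{definition}

\begin{definition}\label{def:class}
An \emph{admissible problem} consists of $L$-Lipschitz functions $f_1,\dots,f_k:\H\to\R$ with $\min_i(f_i(0)-\inf f_i)\le\Delta$, together with Borel selections $g_i(x)\in\partial f_i(x)$ such that
\begin{align}\label{eq:ftc}
f_i(y)-f_i(x)=\int_0^1\langle g_i(x+\theta(y-x)),y-x\rangle\,d\theta\qquad\text{for all }x,y\in\H.
\end{align}
A \emph{solution} is an $(\eps,\delta)$-critical point $x$ with $f(x)\le f(0)$. A \emph{query} $(i,x)$ returns $f_i(x)$ and $g_i(x)$. We denote by $Q=Q(k,L,\Delta,\eps,\delta)$ the least number of queries with which some adaptive randomized algorithm returns a solution with probability at least $1/2$ on every admissible problem.
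\end{definition}

Algorithms may know the five parameters. Apart from measurability, their computations and query points are unrestricted. Condition \eqref{eq:ftc} is the regularity assumption used in \cite{CMO}. It holds for every Borel selection if $f_i$ is convex, continuously differentiable or piecewise smooth.

\begin{remark}
If $\delta\ge L$, every point is $(\eps,\delta)$-critical. If $\delta\ge\Delta/\eps$, the starting point is $(\eps,\delta)$-critical, since otherwise one step would decrease all objectives by more than $\eps\delta$ \cite[Lemma~4.3]{SGMPV}. Up to its constant, \eqref{eq:range} therefore covers all nontrivial parameters.\hfill$\Diamond$
\end{remark}

Dividing $f$, $g$, $\Delta$ and $\delta$ by $L$ leaves $Q$, $\lambda$ and $\Psi$ unchanged. \emph{In all constructions, lemmas, propositions and proofs we take $L=1$.}

\subsection{Online gradient descent}

We will use the standard regret bound of \cite{Zinkevich} three times.

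\begin{lemma}\label{lem:ogd}
Let $\xi_1,\dots,\xi_M\in\H$ have norm at most $G$. Put $u_1=0$ and $u_{l+1}=\Pi\big(u_l-\xi_l/(G\sqrt M)\big)$. Then
\begin{align*}
\sum_{l=1}^M\langle\xi_l,u_l\rangle\le-\Big\|\sum_{l=1}^M\xi_l\Big\|+G\sqrt M .
\end{align*}
\end{lemma}

\begin{proof}
For $\|u\|\le1$, nonexpansiveness of $\Pi$ gives
\begin{align*}
\|u_{l+1}-u\|^2\le\|u_l-u\|^2-\frac{2}{G\sqrt M}\langle\xi_l,u_l-u\rangle+\frac1M .
\end{align*}
Summation yields $\sum_l\langle\xi_l,u_l-u\rangle\le G\sqrt M$. It remains to minimize $\langle\sum_l\xi_l,u\rangle$ over the unit ball.
\end{proof}

\section{A lower bound for all algorithms}\label{sec:lower}

All objectives in our example share a term that decreases slowly along a known direction $e_0$. Moving along $e_0$ is only harmless if one also moves along hidden directions $v_1,\dots,v_N$. Each $v_j$ is revealed by just one objective, and only at points that already use $v_{j-1}$. Every direction will therefore require a new search through the objectives.

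\subsection{Construction of the objectives}

We fix the parameters
\begin{align*}
a=20\delta,\qquad\eta=\frac a{18},\qquad m=\lceil\lambda^{-2/3}\rceil,\qquad\mu=m^{-1/2},\qquad\rho=100\,a\,m^{3/2},\\
B=\big\lfloor\rho^{-1}\log(1+18m^{3/2}\lambda)\big\rfloor-1,\qquad N=Bm .
\end{align*}
We have $m^{3/2}\lambda\ge1$ and $m^{3/2}\le3/\min\{1,\lambda\}$, so \eqref{eq:range} gives $\rho\le0.6$. The number inside the floor is thus at least $\log(19)/0.6>4$, and $B$ is at least half of it. Hence
\begin{align}\label{eq:N}
N\ge\frac{\log(1+18m^{3/2}\lambda)}{4000\,\delta\sqrt m}\ge\frac{\Psi}{4000}.
\end{align}
For the last inequality, use $m=1$ if $\lambda\ge1$. If $\lambda<1$, use $\sqrt m\le\sqrt2\,\lambda^{-1/3}$ and $\log19>\sqrt2$.

Define nodes by
\begin{align*}
t_0=0,\qquad h_b=16\eps+\rho t_b,\qquad t_{b+1}=t_b+h_b\quad(b=0,\dots,B),\qquad t_{B+2}=+\infty .
\end{align*}
Then $h_b=16\eps(1+\rho)^b$, and the choice of $B$ implies
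\begin{align}\label{eq:gap}
a\,t_{B+1}=\frac{16a\eps}{\rho}\big((1+\rho)^{B+1}-1\big)\le\frac{16a\eps}{\rho}\cdot18m^{3/2}\lambda\le3\Delta .
\end{align}
For $b=0,\dots,B$ we use the tent functions
\begin{align*}
\beta_b(t)=\mu\min\{t-t_b,\ t_{b+2}-t\}.
\end{align*}

Let $E=\R e_0\oplus E_1\oplus\dots\oplus E_N$ be an orthogonal sum in $\H$ with $\|e_0\|=1$ and $E_j\cong\R^d$, where $d$ will be chosen later. An instance is specified by unit vectors $v_j\in\{\pm d^{-1/2}\}^d\subset E_j$ and labels $\iota_j\in\{1,\dots,k\}$ for $j=1,\dots,N$. The index $j$ belongs to the \emph{block} $b(j)=\lceil j/m\rceil$. We put $\omega_j=\mu$ if $j$ is the last index of its block, and $\omega_j=1$ otherwise. For $x\in E$, let
\begin{align*}
t(x)=\langle x,e_0\rangle,\qquad\nu(x)=\eta(\|x\|+\eps),\qquad y_j(x)=\omega_j\langle x,v_j\rangle,\qquad z_j(x)=(y_j(x)-\nu(x))_+,
\end{align*}
with the convention $z_0=+\infty$. Omitting the argument $x$, we define
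\begin{align*}
p_b&=\beta_b(t)-z_{bm}&&(b=1,\dots,B),\\
q_j&=\min\{z_{j-1},\ \beta_{b(j)-1}(t)_+\}-y_j-\nu&&(j=1,\dots,N).
\end{align*}
The objectives are given by
\begin{align}\label{eq:hard}
3f_i(x)=-a\min\{t,t_{B+1}\}+\eta\|x\|+\max\big(\{0,p_1,\dots,p_B\}\cup\{q_j:\iota_j=i\}\big).
\end{align}
We extend $f_i$ to $\H$ by composing it with the orthogonal projection onto $E$, and let $g_i(x)$ be the element of least norm in $\partial f_i(x)$. Values, subderivatives and criticality depend only on the projection of $x$, so it suffices to consider points of $E$.

\begin{lemma}\label{lem:admissible}
Every instance \eqref{eq:hard} is admissible. Moreover, $f_i(0)=0$ and $f_i\ge-\Delta$ for all $i$.
\end{lemma}

\begin{proof}
Each $p_b$ and $q_j$ is $(2+2\eta)$-Lipschitz and nonpositive at $0$. Thus $f_i(0)=0$, and $3f_i$ has Lipschitz constant at most $2+a+3\eta\le3$. The bound $f_i\ge-\Delta$ follows from \eqref{eq:gap}.

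The selection $g_i$ is semialgebraic on $E$ and hence Borel. On $E\setminus\{0\}$, the function $f_i$ is a continuous selection of finitely many smooth functions. Therefore $\partial f_i(x)$ lies in the convex hull of the gradients of those that are active at $x$. Two Lipschitz functions of one variable have the same derivative almost everywhere on the set where they agree. Along a segment, every active function thus has the same derivative as $f_i$ almost everywhere, which gives \eqref{eq:ftc}.
\end{proof}

\subsection{Location of the solutions}

The next lemma shows that every solution uses the last hidden direction. The factor $\omega_{bm}=\mu$ is essential in its proof, because it makes $z_{bm}$ vary slowly on an $\eps$-ball.

\begin{lemma}\label{lem:location}
If $f(x)\le f(0)$ and $z_N(x)=0$, then $x$ is not $(\eps,\delta)$-critical.
\end{lemma}

\begin{proof}
Let $U$ be the open ball in $E$ of radius $2\eps$ around $x$, and put $D=a(\min\{t(x),t_{B+1}\}+\eps)$. Every $p_b$ and every $q_j$ occurs in some objective. Hence $f(x)\le0$ implies $t(x)\ge0$ and
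\begin{align}\label{eq:slack}
\nu(x)\le D,\qquad p_b(x)\le D,\qquad q_j(x)\le D,\qquad2\eta\eps\le D
\end{align}
for all $b$ and $j$. Since $\rho(t_b+2h_b)\le3h_b$, we also have the implication
\begin{align}\label{eq:Dsmall}
\min\{t(x),t_{B+1}\}+\eps\le t_b+2h_b\quad\Longrightarrow\quad mD\le\frac{3amh_b}{\rho}=0.03\,\mu h_b .
\end{align}
Its hypothesis always holds for $b=B$. From $z_N(x)=0$ we obtain
\begin{align*}
\mu(t(x)-t_B)=p_B(x)\le0.03\,\mu h_B .
\end{align*}
As $2\eps\le h_B/8$, it follows that
\begin{align}\label{eq:notend}
t(w)<t_{B+1}\qquad\text{for all }w\in U.
\end{align}

\emph{Step 1: $z_{bm}$ is positive where $\beta_b$ is nonnegative and rising.} We claim that for $b\in\{1,\dots,B\}$ and $w\in U$,
\begin{align}\label{eq:rising}
t_b\le t(w)\le\tfrac12(t_b+t_{b+2})\quad\Longrightarrow\quad z_{bm}(w)>0 .
\end{align}
At the point $x$, \eqref{eq:slack} gives $z_{(b-1)m}\ge\beta_{b-1}(t)-D$. For $b=1$ this holds by convention. For $j$ in block $b$, \eqref{eq:slack} also gives
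\begin{align*}
z_j\ge y_j-\nu=\min\{z_{j-1},\beta_{b-1}(t)_+\}-q_j-2\nu\ge\min\{z_{j-1},\beta_{b-1}(t)\}-3D .
\end{align*}
By induction along the block, $z_{bm}(x)\ge\beta_{b-1}(t(x))-(3m+1)D$. In addition, $p_b(x)\le D$ means that $z_{bm}(x)\ge\beta_b(t(x))-D$. The function $z_{bm}$ is $(\mu+\eta)$-Lipschitz and the tents are $\mu$-Lipschitz. Therefore
\begin{align}\label{eq:zlower}
z_{bm}(w)\ge\max\{\beta_{b-1}(t(w)),\beta_b(t(w))\}-4\mu\eps-5mD .
\end{align}

Now let $t(w)$ be as in \eqref{eq:rising}. If $t(w)\ge t_b+h_b/2$, then $\beta_b(t(w))\ge\mu h_b/2$. Otherwise,
\begin{align*}
\beta_{b-1}(t(w))\ge\mu\min\{h_{b-1},h_b/2\}=\mu h_b/2 .
\end{align*}
For $b<B$ we have $t(x)+\eps\le t_b+\frac32h_b+3\eps\le t_b+2h_b$, so \eqref{eq:Dsmall} applies for every $b$. Using $4\eps\le h_b/4$ in \eqref{eq:zlower}, we find $z_{bm}(w)\ge(0.5-0.25-0.15)\mu h_b>0$. This proves \eqref{eq:rising}.

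\emph{Step 2: a common descent direction on $U$.} Let
\begin{align*}
I=\big\{b\in\{1,\dots,B\}:\ t_{b-1}-2\eps\le t(x)\le t_{b+2}+2\eps\big\},\qquad
u=e_0+\sum_{j:\,b(j)\in I}\frac{\mu}{\omega_j}\,v_j .
\end{align*}
Consecutive nodes are more than $4\eps$ apart, so $|I|\le4$. Each block in $I$ contributes $(m-1)\mu^2+1\le2$ to $\|u\|^2$, and hence $\|u\|\le3$. Along $u$, the coordinate $t$ grows at rate $1$. The coordinate $y_j$ grows at rate $\mu$ if $b(j)\in I$ and is constant otherwise. The function $\nu$ changes at a rate of at most $3\eta$ in absolute value. We fix $w\in U$ and apply \eqref{eq:rules} to the terms of each block $b$.
\begin{itemize}
\item Let $b\notin I$. Then $\beta_{b-1}(t)$ and $\beta_b(t)$ are negative on $U$. Thus $p_b<0$ on $U$. For $j$ in the block, we have $q_j=-y_j-\nu$ on $U$, so $q_j^\circ(w;u)\le3\eta$.
\item Let $b\in I$ and $b(j)=b$. Then $q_j^\circ(w;u)\le(\mu+3\eta)-\mu+3\eta=6\eta$.
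\item Let $b\in I$ and consider $p_b$. If $t(w)<t_b$, then $p_b<0$ near $w$. If $t(w)>\frac12(t_b+t_{b+2})$, the tent is falling and $p_b^\circ(w;u)\le-\mu+3\eta$. In the remaining case, \eqref{eq:rising} shows that $p_b=\beta_b(t)-y_{bm}+\nu$ near $w$, so $p_b^\circ(w;u)\le3\eta$.
\end{itemize}
Terms that are negative near $w$ do not affect the maximum in \eqref{eq:hard}. Together with \eqref{eq:notend}, we obtain
\begin{align*}
3f_i^\circ(w;u)\le-a+3\eta+6\eta=-a/2\qquad\text{for all }i\text{ and all }w\in U.
\end{align*}
Consequently, every $\xi\in F_\eps(x)$ satisfies $\langle\xi,u\rangle\le-a/6$, and so $\|\xi\|\ge a/18>\delta$.
\end{proof}

\subsection{Counting the queries}

We say that $x$ \emph{misses} $j$ if $|\langle x,v_j\rangle|\le\eta\|x\|$. For $l\in\{0,\dots,N\}$, let $f_i^{[l]}$ be obtained from \eqref{eq:hard} by deleting $q_j$ and replacing $z_j$ by $0$ for all $j>l$. This function depends only on $(v_j,\iota_j)_{j\le l}$.

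\begin{lemma}\label{lem:local}
Suppose that $x$ misses all $j>l$. If $l<N$ and $i=\iota_{l+1}$, then $f_i=f_i^{[l+1]}$ near $x$. Otherwise, $f_i=f_i^{[l]}$ near $x$.
\end{lemma}

\begin{proof}
For $j>l$ we have $|y_j|<\nu$ near $x$, and hence $z_j=0$ there. For $j\ge l+2$ it follows that $q_j=-y_j-\nu<0$ near $x$. The remaining term $q_{l+1}$ occurs only in the objective with index $\iota_{l+1}$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $k\ge1$ and all parameters satisfying \eqref{eq:range}, we have $Q\ge k\Psi/64000$.
\end{theorem}

\begin{proof}
Choose all $v_j$ and $\iota_j$ independently and uniformly. By \eqref{eq:N} and Lemma~\ref{lem:admissible}, it suffices to show that an algorithm with $T\le kN/16$ queries solves this random instance with probability at most $3/8$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

We consider a simulated run with a counter $l$, which is initially $0$. On the query $(i,x)$, the counter is increased by one if $l<N$ and $i=\iota_{l+1}$. The query is then answered with the value and the least-norm subderivative of $f_i^{[l]}$, for the updated $l$. Call the run \emph{regular} if each query point, and also the output, misses all indices that exceed the counter at the time when the point is chosen. By Lemma~\ref{lem:local} and induction over the queries, a regular simulated run coincides with the true run.

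Whether the counter equals $l$ at a given time depends only on the labels and on $v_1,\dots,v_l$. On that event, the same holds for the point chosen at that time. For fixed $x$, Hoeffding's inequality \cite{Hoeffding} shows that $x$ fails to miss $j$ with probability at most $2e^{-d\eta^2/2}$. The run is therefore irregular with probability at most $2(T+1)Ne^{-d\eta^2/2}$. We choose $d$ so that this is at most $1/8$.

Call a level $l<N$ \emph{quick} if the counter reaches $l$ and leaves it after at most $k/8$ further queries. The run up to the time at which the counter reaches $l$ depends only on $(v_j,\iota_j)_{j\le l}$. So do the queries that would follow if all later answers came from $f^{[l]}$. The level can only be quick if the independent label $\iota_{l+1}$ occurs among the first $\lfloor k/8\rfloor$ of these queries. This has probability at most $1/8$.

If the counter reaches $N$ within $kN/16$ queries, at least $N/2$ levels are quick. By Markov's inequality, this has probability at most $1/4$. Hence, with probability at least $5/8$, the run is regular and ends with $l<N$. The output then misses $N$ and satisfies $z_N=0$. By Lemma~\ref{lem:location}, it is not a solution.
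\end{proof}

\begin{remark}
The proof still works if a query reveals the entire germ of $f_i$ at $x$. It uses only a subspace of dimension $1+Nd$ with $d=O(\delta^{-2}\log(kN))$, so the bound also holds in $\R^n$ for $n\ge1+Nd$. By Lemma~\ref{lem:admissible}, it remains true if all objectives can decrease by at most $\Delta$.\hfill$\Diamond$
\end{remark}

\section{Descent methods that attain the bound}\label{sec:upper}

We use one method while the common decrease is smaller than about $\eps$, and another afterwards. We may assume $k\ge2$, since a single objective can be duplicated.

\subsection{Efficient computation of a descent step}

For $r>0$, put $\tau=4r/\log k$ and define the softmax function and its weights by
\begin{align*}
S_r(x)=\tau\log\sum_{i=1}^ke^{f_i(x)/\tau},\qquad\pi_i(x)=e^{(f_i(x)-S_r(x))/\tau}.
\end{align*}
We need the two inequalities
\begin{align}
\max_if_i(x)&\le S_r(x)\le\max_if_i(x)+4r,\label{eq:bias}\\
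S_r(z)-S_r(x)&\le\sum_{i=1}^k\pi_i(z)\big(f_i(z)-f_i(x)\big).\label{eq:lse}
\end{align}
The second is the gradient inequality for the convex log-sum-exp function on $\R^k$. It requires no convexity of the $f_i$.

Once $f(y)$ is known, we can sample from $\pi(z)$ for any $z$ with $\|z-y\|\le r$, as in \cite{ACJJS}. We propose $i\sim\pi(y)$, query $f_i(z)$, and accept $i$ with probability
\begin{align*}
e^{(f_i(z)-f_i(y)-r)/\tau}\in[k^{-1/2},1].
\end{align*}
This produces an exact sample with at most $\sqrt k$ expected queries.

Algorithm~\ref{alg:ball} uses this to test a whole ball of trial points. Its subderivatives are taken on the segments from the current point $x$ to the trial points, which may extend far outside that ball. If the test fails, it returns a stronger separating inequality than the test of a single direction would give.

\begin{algorithm}[ht]
\caption{(Testing a ball of trial points)}\label{alg:ball}
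\begin{algorithmic}[1]
\REQUIRE Point $x$, vector $u$ with $\|u\|\le1$, radii $0<r\le s$.
\STATE Set $M=\lceil9/\delta^2\rceil$, $K=\lceil72\delta^{-2}\log(2M)\rceil$, $y=x+su$ and $w_1=0$. Evaluate $f(x)$ and $f(y)$.
\FOR{$l=1,\dots,M$}
\STATE Set $z=y+rw_l$.
\STATE\label{line:batch} Let $\xi_l$ be the mean of $K$ independent vectors $g_i(x+\theta(z-x))$, where $i\sim\pi(z)$ and $\theta$ is independent and uniform on $[0,1]$.
\IF{$\langle\xi_l,z-x\rangle\le-2\delta s/3$}
\STATE Evaluate $f(z)$. If $S_r(z)\le S_r(x)-\delta s/3$, return $z$. Otherwise go back to Step~\ref{line:batch}.
\ENDIF
\STATE Set $w_{l+1}=\Pi(w_l-\xi_l/\sqrt M)$.
\ENDFOR
\RETURN $g=\frac1M\sum_{l=1}^M\xi_l$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ball}
Algorithm~\ref{alg:ball} uses $O(k+\delta^{-9})$ expected queries. It returns either a point $z$ with $\|z-x\|\le2s$ and $S_r(z)\le S_r(x)-\delta s/3$, or a vector $g\in F_{2s}(x)$ with
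\begin{align}\label{eq:cut}
\langle g,u\rangle\ge\frac rs\|g\|-\delta .
\end{align}
\end{lemma}

\begin{proof}
All trial points satisfy $\|z-x\|\le s+r\le2s$. If $g$ is returned, each retained $\xi_l$ satisfies $\langle\xi_l,su+rw_l\rangle>-2\delta s/3$. Averaging and applying Lemma~\ref{lem:ogd} gives
\begin{align*}
-\frac{2\delta s}3\le s\langle g,u\rangle-r\|g\|+\frac r{\sqrt M}.
\end{align*}
Since $r/\sqrt M\le\delta s/3$, this proves \eqref{eq:cut}.

Step~\ref{line:batch} can only be repeated if $S_r(z)-S_r(x)>-\delta s/3$. In this case, \eqref{eq:ftc} and \eqref{eq:lse} show that $\langle\xi_l,z-x\rangle$ is a mean of $K$ independent variables in $[-2s,2s]$ with expectation greater than $-\delta s/3$. By Hoeffding's inequality, a repetition has probability at most $e^{-K\delta^2/72}\le1/(2M)$. The expected number of repetitions is therefore at most $1/M$ for each $l$, and at most $1$ in total.

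In expectation, the algorithm thus evaluates $f$ at no more than four points and draws at most $M+1$ batches. Its expected number of queries is at most
\begin{align*}
4k+(M+1)K(\sqrt k+1)=O\big(k+\sqrt k\,\delta^{-4}\log(1/\delta)\big)=O(k+\delta^{-9}).\tag*{\qedhere}
\end{align*}
\end{proof}

Algorithm~\ref{alg:step} combines these tests. The term $\frac rs\|g\|$ in \eqref{eq:cut} will exactly cancel the regret of its direction updates.

\begin{algorithm}[ht]
\caption{(Computing a descent step)}\label{alg:step}
\begin{algorithmic}[1]
\REQUIRE Point $\bar x$, integer $n\ge1$.
\STATE Set $s=\eps/(2n^2)$, $r=s/n$, $x=\bar x$ and $u=0$.
\LOOP
\STATE Apply Algorithm~\ref{alg:ball} to $(x,u,r,s)$.
\STATE If it returns a point $z$, set $x=z$. After $n^2$ such updates, return $x$.
\STATE If it returns $g\ne0$, set $u=\Pi\big(u-g/(n\|g\|)\big)$. After $n^2$ such updates, report that $\bar x$ is critical.
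\STATE If it returns $g=0$, report that $\bar x$ is critical.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:step}
Let the $f_i$ be $1$-Lipschitz and satisfy \eqref{eq:ftc}, and let $\delta\le10^{-4}$. Algorithm~\ref{alg:step} uses $O(n^2(k+\delta^{-9}))$ expected queries. It either correctly reports that $\bar x$ is $(\eps,\delta)$-critical, or returns $x$ with
\begin{align*}
\|x-\bar x\|\le\eps\qquad\text{and}\qquad S_r(x)\le S_r(\bar x)-\frac{\eps\delta}6,\qquad\text{where }r=\frac{\eps}{2n^3}.
\end{align*}
\end{proposition}

\begin{proof}
There are fewer than $2n^2$ calls of Algorithm~\ref{alg:ball}, which gives the query bound. Each update of $x$ has length at most $2s=\eps/n^2$ and lowers $S_r$ by at least $\delta s/3=\eps\delta/(6n^2)$. This proves the claim about a returned point.

At every call we have $\|x-\bar x\|\le\eps-2s$, so all returned vectors lie in $F_\eps(\bar x)$. The case $g=0$ is therefore clear. Otherwise, let $g^1,\dots,g^{n^2}$ be the returned vectors and $u_1,\dots,u_{n^2}$ the corresponding inputs. By \eqref{eq:cut} with $r/s=1/n$ and by Lemma~\ref{lem:ogd},
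\begin{align*}
n-\delta\sum_l\frac1{\|g^l\|}\le\sum_l\Big\langle\frac{g^l}{\|g^l\|},u_l\Big\rangle\le-\Big\|\sum_l\frac{g^l}{\|g^l\|}\Big\|+n .
\end{align*}
Hence the convex combination of the $g^l$ with weights proportional to $1/\|g^l\|$ has norm at most $\delta$.
\end{proof}

\subsection{A barrier method for long descents}

An objective that has already decreased a lot need not be evaluated again for some time. To exploit this, fix a point $x_1$ and a number $\sigma>0$, and define the slacks
\begin{align*}
r_i(x,\ell)=f_i(x_1)-f_i(x)+\sigma-\frac{\delta\ell}2 .
\end{align*}
Here $\ell$ is the sum of the step sizes used so far. Algorithm~\ref{alg:barrier} keeps all slacks positive. For each objective, it stores a slack $\hat r_i$ and the value $\hat\ell_i$ of $\ell$ at which that slack was computed.

\begin{algorithm}[ht]
\caption{(Barrier method)}\label{alg:barrier}
\begin{algorithmic}[1]
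\REQUIRE Point $x_1$, number $\sigma>0$.
\STATE Set $M=\lceil144/\delta^2\rceil$, $\Lambda=2M/\eps$, $x=x_1$, $\ell=0$, and $(\hat r_i,\hat\ell_i)=(\sigma,0)$ for all $i$. Evaluate $f(x_1)$.
\LOOP
\STATE Begin a round: set $(\bar x,\bar\ell)=(x,\ell)$ and $u=0$.
\FOR{$l=1,\dots,M$}
\STATE Set $\gamma=\big(\Lambda+\sum_i8/\hat r_i\big)^{-1}$.
\STATE Draw the index $i$ with probability $8\gamma/\hat r_i$, or no index with the remaining probability $\Lambda\gamma$.
\STATE If no index is drawn, set $\alpha_l=0$ and $\xi_l=0$. Otherwise draw $\theta$ uniformly from $[0,1]$, query objective $i$ at $w=x+\theta\gamma u$, and set
\[
r=r_i(w,\ell+\theta\gamma),\qquad\alpha_l=\hat r_i\Big(\frac1r-\frac1{r+\Delta}\Big),\qquad\xi_l=\alpha_lg_i(w).
\]
\STATE Set $x=x+\gamma u$ and $\ell=\ell+\gamma$. Then set $u=\Pi\big(u-\xi_l/(2\sqrt M)\big)$.
\STATE\label{line:refresh} For each $i$ with $\ell-\hat\ell_i\ge\hat r_i/8$, query $f_i(x)$ and set $(\hat r_i,\hat\ell_i)=(r_i(x,\ell),\ell)$.
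\ENDFOR
\STATE If $A=\sum_l\alpha_l$ is positive and $\|\sum_l\xi_l\|\le\delta A$, return $(\bar x,\bar\ell)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:barrier}
Consider an admissible problem satisfying \eqref{eq:range}, and let $f(x_1)\le f(0)$ and $0<\sigma\le\Delta$. Algorithm~\ref{alg:barrier} stops after
\begin{align*}
O\Big(\frac k\delta\log\Big(1+\frac\Delta\sigma\Big)+\frac{\Delta}{\eps\delta^3}\Big)
\end{align*}
expected queries. The returned point $\bar x$ is $(\eps/2,\delta)$-critical and satisfies
\begin{align}\label{eq:output}
\|\bar x-x_1\|\le\bar\ell,\qquad f_i(\bar x)<f_i(x_1)+\sigma-\delta\bar\ell/2\quad\text{for all }i.
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: invariants.} Along the polygonal path of the algorithm, each slack is a $2$-Lipschitz function of $\ell$. At the start of a step we have, inductively, $\hat r_i>0$ and $\ell-\hat\ell_i<\hat r_i/8$. Since $\gamma\le\hat r_i/8$, it follows that
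\begin{align}\label{eq:stable}
\tfrac12\hat r_i\le r_i\le\tfrac32\hat r_i\qquad\text{throughout the step.}
\end{align}
In particular, the slacks stay positive, and Step~\ref{line:refresh} restores the inductive hypothesis. We also obtain $0\le\alpha_l\le2$ and $\|\xi_l\|\le2$.

Positivity of the slacks gives \eqref{eq:output}. Applied to an objective that can decrease by at most $\Delta$, it also gives
\begin{align}\label{eq:length}
\ell\le2(\Delta+\sigma)/\delta\le4\Delta/\delta\qquad\text{at all times.}
\end{align}
A round has length at most $M/\Lambda=\eps/2$. Thus $A^{-1}\sum_l\xi_l\in F_{\eps/2}(\bar x)$ when the algorithm stops, and $\bar x$ is $(\eps/2,\delta)$-critical.

Between two consecutive assignments of $\hat r_i$, the numbers $8\gamma/\hat r_i$ add up to at least $1$. In each step, their sum over $i$ is at most $1$. Hence the total number of queries in Step~\ref{line:refresh} is at most the number of steps, and $T$ steps use at most $k+2T$ queries.

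\emph{Step 2: one step of the method.} Consider the nonnegative potential
\begin{align*}
\Phi=\sum_{i=1}^k\log\Big(1+\frac{\Delta}{r_i(x,\ell)}\Big).
\end{align*}
Let $\Phi^+$ be its value after the step, and let $\E'$ denote expectation conditional on all earlier steps. By \eqref{eq:ftc} and the chain rule,
\begin{align}\label{eq:potential}
\Phi^+-\Phi=\gamma\sum_i\int_0^1\Big(\frac1{r_i}-\frac1{r_i+\Delta}\Big)\Big(\langle g_i,u\rangle+\frac\delta2\Big)d\theta
=\frac18\,\E'\Big[\langle\xi_l,u\rangle+\frac\delta2\alpha_l\Big].
\end{align}
Here $g_i$ is evaluated at $x+\theta\gamma u$ and $r_i$ at $(x+\theta\gamma u,\ell+\theta\gamma)$. Moreover, \eqref{eq:stable} implies
\begin{align}\label{eq:mass}
\E'\alpha_l\ge\sum_i\frac{8\gamma}{\hat r_i}\Big(\frac23-\frac{\hat r_i}\Delta\Big)\ge\frac23-\gamma\Big(\Lambda+\frac{8k}\Delta\Big).
\end{align}

\emph{Step 3: the number of steps.} Write $u_l$ for the direction used in step $l$ of a round. If the algorithm does not stop after the round, then $\|\sum_l\xi_l\|\ge\delta A$, and Lemma~\ref{lem:ogd} yields
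\begin{align*}
\sum_{l=1}^M\Big(\langle\xi_l,u_l\rangle+\frac\delta2\alpha_l\Big)\le-\frac\delta2A+2\sqrt M\le-\frac\delta2A+\frac\delta6M .
\end{align*}
For a final round, the same bound holds with the additional term $\delta A\le2\delta M$.

Let $T$ be the number of steps made in the first $J$ rounds. Whether a step is made depends only on earlier steps, so we may sum \eqref{eq:potential} and \eqref{eq:mass} over these steps and take expectations. Using $\Phi\ge0$ and \eqref{eq:length}, we find
\begin{align*}
-8k\log\Big(1+\frac\Delta\sigma\Big)\le-\frac\delta2\Big(\frac23\E T-\frac{4\Delta}\delta\Big(\Lambda+\frac{8k}\Delta\Big)\Big)+\frac\delta6\E T+2\delta M .
\end{align*}
This rearranges to
\begin{align*}
\E T\le\frac6\delta\Big(8k\log\Big(1+\frac\Delta\sigma\Big)+16k+\frac{4M\Delta}\eps+2\delta M\Big).
\end{align*}
We let $J\to\infty$. The claimed bound follows because $\sigma\le\Delta$ and $\delta\le\Delta/\eps$.
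\end{proof}

\subsection{The complete method}

\begin{theorem}\label{thm:upper}
Suppose that \eqref{eq:range} holds. For each of the following bounds, there is a randomized algorithm that returns a solution of every admissible problem with probability one, and whose expected number of queries satisfies that bound:
\begin{itemize}
\item[\rm a)] $\displaystyle O\Big(k\Psi+\frac{\Delta L^2}{\eps\delta^3}+\frac{L^{10}}{\delta^{10}}\Big)$,
\item[\rm b)] $\displaystyle O\Big(\frac{kL}\delta\log\frac{\Delta}{\eps\delta}+\frac{\Delta L^2}{\eps\delta^3}\Big)$.
\end{itemize}
The same bounds hold for $Q$.
\end{theorem}

\begin{proof}
The last claim follows from the others by Markov's inequality.

a) After $k$ queries we may assume $f(0)=0$. Then $\bar f\coloneqq\max_if_i\ge-\Delta$. Put $\sigma_j=2\eps\,8^{-j}$, and let $S^j$ be the softmax function that Algorithm~\ref{alg:step} uses for $n=2^j$. By \eqref{eq:bias},
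\begin{align*}
\bar f\le S^j\le\bar f+\sigma_j .
\end{align*}
Let $J$ be the least integer with $8^J\ge24/\delta$, so that $\eps\delta/96<\sigma_J\le\eps\delta/12$. We first apply Algorithm~\ref{alg:step} at $0$ with $n=2^J$. Either $0$ is a solution, or we obtain a point with $\bar f\le\sigma_J-\eps\delta/6\le-\sigma_J$.

We then run phases $j=J,J-1,\dots,0$. Phase $j$ starts at a point with $\bar f\le-\sigma_j$, and hence with $S^j\le0$. It applies Algorithm~\ref{alg:step} with $n=2^j$ successively $\lceil48\sigma_j/(\eps\delta)\rceil$ times. Since $S^j$ decreases, every input point satisfies $\bar f\le0$. If one of them is reported to be critical, it is a solution and we stop. Otherwise the phase ends at a point with $\bar f\le S^j\le-8\sigma_j=-\sigma_{j-1}$, as the next phase requires.

By Proposition~\ref{prop:step}, it suffices to bound the sum of $n^2$ over all calls. The first call contributes $4^J=O(\delta^{-2/3})$. Since $\sigma_j>\eps\delta/96$, phase $j$ contributes at most
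\begin{align*}
4^j\cdot\frac{144\,\sigma_j}{\eps\delta}=\frac{288}{\delta}\,2^{-j}.
\end{align*}
This phase can only start if $\sigma_j\le\Delta$, which implies $2^{-j}\le\min\{1,\lambda^{1/3}\}$. We sum the geometric series and use $\delta\le\min\{1,\lambda\}$ for the first call. The expected number of queries so far is then
\begin{align*}
O\big((k+\delta^{-9})\,\delta^{-1}\min\{1,\lambda^{1/3}\}\big)=O(k\Psi+\delta^{-10}).
\end{align*}

If phase $0$ ends without a solution, we have a point $x_1$ with $\bar f(x_1)\le-16\eps$, and in particular $\eps\le\Delta$. We apply Algorithm~\ref{alg:barrier} with $\sigma=\eps$. By Proposition~\ref{prop:barrier}, its output is a solution. Since $\log(1+\lambda)\le3\log(1+\lambda^{1/3})$, its expected cost is $O(k\Psi+\Delta/(\eps\delta^3))$.

b) Apply Algorithm~\ref{alg:barrier} with $x_1=0$ and $\sigma=\eps\delta/4$. If $\bar\ell\ge\eps/2$, then \eqref{eq:output} shows that $\bar x$ is a solution. Otherwise $\|\bar x\|\le\eps/2$, so $F_{\eps/2}(\bar x)\subseteq F_\eps(0)$ and $0$ is a solution. The query bound is that of Proposition~\ref{prop:barrier}.
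\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} determine $Q$ once there are polynomially many objectives.

\begin{corollary}\label{cor:tight}
Suppose that \eqref{eq:range} holds. Then $Q=\Theta(k\Psi)$ in each of the following cases:
\begin{itemize}
\item[\rm a)] $k\ge\Delta L^2/(\eps\delta^3)+(L/\delta)^{10}$;
\item[\rm b)] $k\ge\Delta L/(\eps\delta^2)$ and $\lambda\ge(L/\delta)^\kappa$ for a fixed $\kappa>0$, with constants depending on $\kappa$.
\end{itemize}
\end{corollary}

\begin{proof}
For a), use Theorem~\ref{thm:upper}-a) and $\Psi\ge\delta^{-2/3}\log2\ge1$. For b), use Theorem~\ref{thm:upper}-b), the bound $\Psi\ge\delta^{-1}\log2$, and
\begin{align*}
\log(\lambda/\delta)\le(1+1/\kappa)\log\lambda\le3(1+1/\kappa)\,\delta\Psi .\tag*{\qedhere}
\end{align*}
\end{proof}

Finally, we consider the task performed by \cite[Algorithm~2]{SGMPV}. For $c\in(0,1]$, a \emph{$c$-descent routine} is a randomized algorithm that accepts any $L$-Lipschitz objectives satisfying \eqref{eq:ftc} and any point $x$. With probability one, it either correctly reports that $x$ is $(\eps,\delta)$-critical, or returns $x^+$ with $f_i(x^+)\le f_i(x)-c\eps\delta$ for all $i$.

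\begin{corollary}\label{cor:step}
Let $\delta\le10^{-4}L$. Every $c$-descent routine needs $\Omega\big(ck(L/\delta)^{2/3}\big)$ expected queries in the worst case. For $c=1/12$, there is one that uses $O\big(k(L/\delta)^{2/3}+(L/\delta)^{10}\big)$ expected queries.
\end{corollary}

\begin{proof}
For the lower bound, take $\Delta=10^4\eps\delta$. Then \eqref{eq:range} holds and $\Psi=\Omega(\delta^{-2/3})$. At most $10^4/c+1$ successive calls of the routine solve any admissible problem. The claim follows from Theorem~\ref{thm:lower} and Markov's inequality.

For the upper bound, apply Proposition~\ref{prop:step} to the objectives $f_i-f_i(x)$ with $n=\lceil(24/\delta)^{1/3}\rceil$. By \eqref{eq:bias}, a returned point decreases every objective by at least $\eps\delta/6-2\eps/n^3\ge\eps\delta/12$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The method of \cite{SGMPV} evaluates every objective for every trial direction. We have shown how far this can be reduced. In the model of Definition~\ref{def:class} and for large $k$, an average of $\Theta(\Psi)$ evaluations per objective is necessary and sufficient to reach an $(\eps,\delta)$-critical point that is no worse than the start. For a single descent step, the corresponding number is $\Theta((L/\delta)^{2/3})$, compared with the bound $O((L/\delta)^2)$ on the number of trial directions in \cite{SGMPV}.

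The lower bound holds for every $k$. It also applies to the larger class of locally Lipschitz objectives considered in \cite{SGMPV}. The upper bounds require randomization, a known global Lipschitz constant and condition \eqref{eq:ftc}, and the barrier method uses the bound $\Delta$. We have not optimized the term $(L/\delta)^{10}$. Outside the ranges of Corollary~\ref{cor:tight}, we do not claim that the upper and lower bounds agree.

\end{document}
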